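\documentclass[12pt,reqno]{amsart}
\usepackage[scale=.8]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Qb}{\overline{Q}}
\DeclareMathOperator{\tr}{tr}

\title[A short proof of Berry--Esseen bounds]{A short proof of Berry--Esseen bounds for Gaussian processes observed at high frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the Berry--Esseen bounds of Es-Sebaiy and Chen for the second moment estimator of an asymptotically stationary Gaussian process. An identity for weighted sums of squared normal variables reduces the total variation, Kolmogorov and Wasserstein bounds to three traces of the covariance matrix of the sample. Beyond calculus and linear algebra, the proof needs only the textbook bounds for Stein's equation. It also removes the term $T_n^{-1/4}$ from the total variation bound, where $T_n$ is the length of the observation window.
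\end{abstract}

\maketitle

\section{Introduction}

Rates of normal approximation for moment estimators of Gaussian processes are usually obtained by Malliavin calculus; see \cite{DEKN,DEV,EC,EV}. This note obtains the rates of \cite{EC} by a finite-dimensional computation.

Consider a centered stationary Gaussian process $Z$ with covariance $\rho(t-s)=\E(Z_sZ_t)$, where $\rho(0)>0$. Fix $\theta>0$ and put
\[
X_t=Z_t-e^{-\theta t}Z_0,\qquad t\ge0 .
\]
The sampling times are $t_i=i\Delta_n$, with $\Delta_n\to0$ and $T_n=n\Delta_n\to\infty$. The second moment estimator of $\rho(0)$ and its rescaled error are
\[
v_n(X)=\frac1n\sum_{i=0}^{n-1}X_{t_i}^2,\qquad V_n(X)=\sqrt{T_n}\,\bigl(v_n(X)-\rho(0)\bigr),
\]
and likewise for $Z$. Suppose that $\rho$ and $\rho'$ are $O(t^{-\gamma})$ with $\gamma>\frac12$, and set
\begin{equation}\label{psi}
\sigma^2=4\int_0^\infty\rho(t)^2\,dt,\qquad
\psi_n=\Delta_n+\begin{cases}T_n^{-1/2}&\text{if }\gamma\ge\frac34,\\ T_n^{1-2\gamma}&\text{if }\frac12<\gamma<\frac34.\end{cases}
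\end{equation}
The main theorem of Es-Sebaiy and Chen \cite[Theorem 3.6]{EC} bounds the distance from $V_n(X)/\sigma$ to the standard normal law. The bound is $C(T_n^{-1/2}+\psi_n)$ in the Kolmogorov and Wasserstein distances, and $C(T_n^{-1/4}+\psi_n)$ in total variation.

Their proof starts with $V_n(Z)$. It estimates the third and fourth cumulants by a convolution inequality and applies the optimal fourth moment theorem \cite{NP15} and its Wasserstein version. It then passes from $Z$ to $X$ by a separate argument for each distance. In total variation this last step uses a comparison inequality for double Wiener integrals, which costs $T_n^{-1/4}$.

We make two changes. (i) We apply Stein's method directly to $V_n(X)$, which is, up to a shift, the squared norm of a Gaussian vector. The processes $X$ and $Z$ are then compared only through their covariance matrices, and the three transfer arguments disappear. (ii) We replace the optimal fourth moment theorem by the identity \eqref{key}, which comes from using one integration by parts formula twice. No estimate of the fourth cumulant in terms of $\rho$ is needed. The whole proof consists of Lemmas \ref{lem-norm} and \ref{lem-traces}, and it gives the bound $C\psi_n$ in all three distances (Theorem \ref{main}).

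The closest earlier work is the following.
\begin{itemize}
\item \emph{Vanishing mesh.} Douissi, Es-Sebaiy, Kerchev and Nourdin \cite{DEKN} compared $v_n$ with its continuous-time analogue. The term $\Delta_n$ in \cite{EC} comes from comparing only the variance with an integral, and we keep that idea. Douissi \cite{D} has since treated fractional Vasicek processes, again through the optimal fourth moment theorem.
\item \emph{Fixed mesh.} Bierm\'e, Bonami, Nourdin and Peccati \cite{BBNP} bounded the third cumulant of a quadratic variation in terms of $\sum|\rho(k)|^{3/2}$. Neufcourt and Viens \cite{NV} deduced from \cite{NP15} that this cumulant alone governs the rate when the covariance has constant sign and eventually decreasing modulus. For statistical applications, see \cite{DEV,EV}.
\end{itemize}

Section \ref{sec-stein} states the two standard facts that we use. Section \ref{sec-main} proves the main theorem and deduces the bounds of \cite{EC} for $f(v_n(X))$. Section \ref{sec-appl} gives total variation bounds for two drift estimators.

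\section{Elements of Stein's method}\label{sec-stein}

Let $N$ be a standard normal variable. The distances $d_{Kol}(F,N)$, $d_{TV}(F,N)$ and $d_W(F,N)$ are the suprema of $|\E h(F)-\E h(N)|$ over, respectively, indicators of half-lines, indicators of Borel sets and $1$-Lipschitz functions. Thus $d_{Kol}\le d_{TV}$. By regularity of Borel measures, $d_{TV}$ is also the supremum over continuous $h:\R\to[0,1]$. The letter $d$ will stand for any of the three distances.

If $h$ is continuous with values in $[0,1]$, or is $1$-Lipschitz, then Stein's equation $g'(x)-xg(x)=h(x)-\E h(N)$ has a $C^1$ solution with $\|g\|_\infty\le2$ and $\|g'\|_\infty\le2$; see \cite[Lemma 2.4]{CGS}. Hence, for integrable $F$,
\begin{equation}\label{stein}
d(F,N)\le\sup\bigl\{|\E[g'(F)-Fg(F)]|:\ g\in C^1(\R),\ \|g\|_\infty\le2,\ \|g'\|_\infty\le2\bigr\}.
\end{equation}

Next, let $\xi$ be a standard Gaussian vector in $\R^n$. If $\Psi\in C^1(\R^n)$ and its gradient grow at most polynomially, integration by parts in the $j$th variable gives
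\begin{equation}\label{ibp}
\E[(\xi_j^2-1)\Psi(\xi)]=\E[\xi_j\,\partial_j\Psi(\xi)].
\end{equation}

\section{Main results}\label{sec-main}

We work under the following hypothesis.

\medskip
\noindent\textbf{Assumption $(\mathcal A')$.} The function $\rho$ is locally absolutely continuous, and there are $\gamma>\frac12$ and $K<\infty$ such that
\[
|\rho(t)|\le K(1+t)^{-\gamma}\quad(t\ge0),\qquad\int_0^\infty|\rho(t)\rho'(t)|\,dt\le K .
\]

Assumption $(\mathcal A)$ of \cite{EC} asks that $|\rho|$ and $|\rho'|$ be continuous on $[0,\infty)$ and $O(t^{-\gamma})$ at infinity. It implies $(\mathcal A')$ with the same $\gamma$.

From now on $n$ is any index with $\Delta_n<1\le T_n$, and we write $\Delta=\Delta_n$ and $T=T_n$. Constants $C$ depend only on $\theta$ and on the fixed data $\gamma,K,\sigma$ of the covariance. Put $\beta=\min(\gamma,\frac34)$, so that
\[
\psi_n=\Delta+T^{1-2\beta},\qquad T^{-1/2}\le\psi_n\le2 .
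\]

\subsection{Berry--Esseen bounds for the estimator of $\rho(0)$}

The first lemma holds for every centered Gaussian vector.

\begin{lemma}\label{lem-norm}
Let $Y$ be a centered Gaussian vector in $\R^n$ with covariance matrix $A$, and let $a_k=\tr A^k$. For every $b\in\R$,
\[
d\bigl(|Y|^2-b,N\bigr)\le2|a_1-b|+6|1-2a_2|+36a_3 .
\]
\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_n\ge0$ be the eigenvalues of $A$, and put
\[
Q_k=\sum_j\lambda_j^k\xi_j^2,\qquad\Qb_k=Q_k-a_k,\qquad F=Q_1-b .
\]
Then $F$ has the law of $|Y|^2-b$. Let $g\in C^1(\R)$ be bounded with bounded derivative. Apply \eqref{ibp} to $\Psi=g(F)$ and to $\Psi=Q_l\,g(F)$, multiply by $\lambda_j^k$ and sum over $j$. Since $\sum_j\lambda_j^k\xi_j\partial_jQ_l=2Q_{k+l}$, this gives
\begin{align}
\E[\Qb_k\,g(F)]&=2\E[Q_{k+1}\,g'(F)],\label{ibp1}\\
\E[\Qb_kQ_l\,g(F)]&=2\E[Q_{k+l}\,g(F)]+2\E[Q_{k+1}Q_l\,g'(F)].\label{ibp2}
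\end{align}
By \eqref{ibp1} with $k=1$,
\begin{equation}\label{three}
\E[g'(F)-Fg(F)]=(b-a_1)\E g(F)+(1-2a_2)\E g'(F)-2\E[\Qb_2\,g'(F)].
\end{equation}

To bound the last term, observe that \emph{the right side of \eqref{ibp2} is the same for $(k,l)=(2,2)$ and for $(k,l)=(1,3)$}. Equating the left sides and writing $Q_2=a_2+\Qb_2$, we obtain
\begin{equation}\label{key}
a_2\,\E[\Qb_2\,h(F)]=\E\bigl[\bigl(\Qb_1Q_3-\Qb_2^{\,2}\bigr)h(F)\bigr]
\end{equation}
for bounded $h\in C^1(\R)$ with bounded derivative. No derivative appears in \eqref{key}, so by mollification and dominated convergence it holds for all bounded continuous $h$. In particular it holds for $h=g'$.

We have $\E\Qb_k^{\,2}=2a_{2k}$ by independence, and $\|Q_3\|_{L^2}\le\sqrt3\,a_3$ by the triangle inequality. Also $a_4\le a_3\max_j\lambda_j\le a_3\sqrt{a_2}$. Therefore
\[
\E\bigl|\Qb_1Q_3-\Qb_2^{\,2}\bigr|\le\sqrt{6a_2}\,a_3+2a_4\le\tfrac92\sqrt{a_2}\,a_3 .
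\]
If $a_2\ge\frac14$, then \eqref{key} gives $|\E[\Qb_2\,g'(F)]|\le9a_3\|g'\|_\infty$. If $a_2<\frac14$, we use instead $\E|\Qb_2|\le2a_2\le|1-2a_2|$. In both cases the lemma follows from \eqref{three} and \eqref{stein}.
\end{proof}

We apply the lemma with
\begin{equation}\label{Y}
Y=\Bigl(\frac{\Delta}{\sigma\sqrt T}\Bigr)^{1/2}(X_{t_0},\dots,X_{t_{n-1}}),\qquad b=\frac{\sqrt T\rho(0)}\sigma,
\end{equation}
for which $|Y|^2-b=V_n(X)/\sigma$. The covariance matrices of $Y$ and of its analogue for $Z$ are
\[
A_{ij}=\frac{\Delta}{\sigma\sqrt T}\,\E(X_{t_i}X_{t_j}),\qquad M_{ij}=\frac{\Delta}{\sigma\sqrt T}\,\rho(t_i-t_j),\qquad0\le i,j<n .
\]

\begin{lemma}\label{lem-traces}
Under $(\mathcal A')$,
\[
|\tr A-b|\le CT^{-1/2},\qquad|1-2\tr A^2|\le C\psi_n,\qquad\tr A^3\le CT^{1-2\beta}.
\]
The same bounds hold for $M$.
\end{lemma}

\begin{proof}
Let $w(t)=(1+|t|)^{-\beta}$. For $s,t\ge0$,
\[
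\E(X_sX_t)-\rho(t-s)=e^{-\theta(s+t)}\rho(0)-e^{-\theta s}\rho(t)-e^{-\theta t}\rho(s).
\]
Both $e^{-\theta t}$ and $|\rho(t)|$ are at most $Cw(t)$, and $w(s)w(t)\le w(t-s)$. Hence
\begin{equation}\label{entries}
|A_{ij}-M_{ij}|\le\frac{C\Delta}{\sqrt T}\,w(t_i)w(t_j),\qquad|A_{ij}|+|M_{ij}|\le\frac{C\Delta}{\sqrt T}\,w(t_i-t_j).
\end{equation}
Since $\Delta<1$, comparison with an integral also gives
\begin{equation}\label{sum}
\Delta\sum_{i\ge0}(1+t_i)^{-\alpha}\le1+\frac1{\alpha-1},\qquad\alpha>1 .
\end{equation}

\emph{First trace.} Note that $\tr M=b$, and let $\|\cdot\|$ be the Hilbert--Schmidt norm. By \eqref{entries}, and \eqref{sum} with $\alpha=2\beta$,
\begin{equation}\label{first}
|\tr A-b|+\|A-M\|\le\frac{C\Delta}{\sqrt T}\sum_iw(t_i)^2\le\frac C{\sqrt T}.
\end{equation}

\emph{Second trace.} Let $u(t)=(1-|t|/T)_+\,\rho(t)^2$. Summing along diagonals gives $\sigma^2\|M\|^2=\Delta\sum_{k\in\mathbb Z}u(k\Delta)$. This Riemann sum differs from $\int_\R u$ by at most
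\[
\Delta\int_\R|u'|\le\Delta\bigl(2\rho(0)^2+4K\bigr).
\]
Moreover, since $1<2\beta<2$,
\[
0\le\frac{\sigma^2}2-\int_\R u\le2K^2\int_0^\infty\min(1,t/T)\,t^{-2\beta}\,dt=CT^{1-2\beta}.
\]
Thus $|1-2\|M\|^2|\le C\psi_n$, and in particular $\|M\|\le C$. By \eqref{first}, $\tr A^2=\|A\|^2$ differs from $\tr M^2=\|M\|^2$ by at most $CT^{-1/2}$.

\emph{Third trace.} In $\tr A^3=\sum_{i,j,k}A_{ij}A_{jk}A_{ki}$, arrange the three indices in increasing order and call the two gaps $p$ and $q$. Each pair $(p,q)$ arises from at most $6n$ triples. Since $w$ decreases on $[0,\infty)$, we have $w(t_p+t_q)\le\sqrt{w(t_p)w(t_q)}$. So \eqref{entries} gives
\[
\tr A^3\le\frac{Cn\Delta^3}{T^{3/2}}\sum_{p,q=0}^{n-1}w(t_p)w(t_q)w(t_p+t_q)\le\frac C{\sqrt T}\Bigl(\Delta\sum_{p=0}^{n-1}w(t_p)^{3/2}\Bigr)^2 .
\]
For $0\le t\le T$ we have $w(t)^{3/2}\le(2T)^{3/4-\beta}(1+t)^{-\alpha}$, where $\alpha=\frac34+\frac\beta2>1$. By \eqref{sum}, the right side above is at most $CT^{-1/2}T^{3/2-2\beta}=CT^{1-2\beta}$. The same computation applies to $M$.
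\end{proof}

\begin{theorem}\label{main}
Assume $(\mathcal A')$, and let $\sigma$ and $\psi_n$ be as in \eqref{psi}. For each $d\in\{d_{TV},d_{Kol},d_W\}$ and every $n$ with $\Delta_n<1\le T_n$,
\[
d\Bigl(\frac{V_n(X)}\sigma,N\Bigr)\le C\psi_n,\qquad d\Bigl(\frac{V_n(Z)}\sigma,N\Bigr)\le C\psi_n .
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem-norm} to \eqref{Y} and to its analogue for $Z$, and insert the bounds of Lemma \ref{lem-traces}.
\end{proof}

\begin{remark}
Theorem \ref{main} contains the three estimates of \cite[Theorem 3.6]{EC} and improves the one in total variation. In \cite{EC} the constant $\sigma^2$ is printed as $4\int_\R\rho^2$. This is a misprint: the variance computation there, like ours, has the limit $4\int_0^\infty\rho^2$.
\end{remark}

\begin{remark}
Up to constants, the inequality of Lemma \ref{lem-norm} for a centered variable of unit variance is known. It follows from \cite{NP15} in total variation, and from the classical Berry--Esseen theorem and its $L^1$ version in the other two distances. Formula \eqref{three} is the usual first step of the Malliavin--Stein method \cite{NP09}. The idea of estimating its last term against functions of $F$, instead of by $\|\Qb_2\|_{L^2}$, is taken from \cite{NP15}. There it is carried out with two further Stein equations and the bounds of \cite{BBNP} on iterated Gamma operators. Identity \eqref{key}, which we have not seen elsewhere, replaces these steps. The monotonicity inequality used for the third trace appears in the proof of \cite[Theorem 2.4]{NV}.
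\end{remark}

\subsection{Berry--Esseen bounds for the estimator of $f(\rho(0))$}

The other two general theorems of \cite{EC} now follow by the delta method. Here $C$ may also depend on $f$. Note that $v_n(X)>0$ almost surely, because $n\ge2$ and $X_{t_1}$ has positive variance.

\begin{theorem}\label{delta}
Assume $(\mathcal A')$. Let $f:(0,\infty)\to\R$ be a Borel function that is $C^2$ near $m=\rho(0)$, with $f'(m)\ne0$. Put
\[
U_n=\frac{\sqrt{T_n}\,\bigl(f(v_n(X))-f(m)\bigr)}{\sigma|f'(m)|}.
\]
Then
\begin{equation}\label{fTV}
d_{Kol}(U_n,N)\le d_{TV}(U_n,N)\le C\psi_n .
\end{equation}
If $f$ is $C^2$ on $(0,\infty)$, then, for a random point $\zeta_n$ between $v_n(X)$ and $m$,
\begin{equation}\label{fW}
d_W(U_n,N)\le C\bigl(\psi_n+T_n^{-1/2}\|f''(\zeta_n)\|_{L^2}\bigr).
\end{equation}
\end{theorem}

\begin{proof}
By the symmetry of $N$ we may assume $f'(m)>0$. Extend $f$ by zero to $\R$. Then $U_n=\Phi(F_n)$, where
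\[
F_n=\frac{V_n(X)}\sigma,\qquad\Phi(x)=\frac{\sqrt T}{\sigma f'(m)}\Bigl(f\bigl(m+\sigma x/\sqrt T\bigr)-f(m)\Bigr).
\]
A measurable map does not increase total variation distance, so $d_{TV}(U_n,\Phi(N))\le C\psi_n$ by Theorem \ref{main}. It remains to compare $\Phi(N)$ with $N$.

For a small fixed $c>0$ we have $|\Phi'(x)-1|\le C|x|/\sqrt T\le\frac12$ on $I=[-c\sqrt T,c\sqrt T]$. On $I$, therefore, $\Phi$ is increasing and $|\Phi(x)-x|\le\min(Cx^2/\sqrt T,|x|/2)$. If $\varphi$ is the density of $N$, the mean value theorem gives
\[
|\varphi(\Phi(x))\Phi'(x)-\varphi(x)|\le CT^{-1/2}(|x|+|x|^3)e^{-x^2/8},\qquad x\in I .
\]
For a Borel set $S$, a change of variables gives $\PP(N\in S)\ge\int_I\mathbf 1_S(\Phi)\,\varphi(\Phi)\Phi'$. Hence
\[
\PP(\Phi(N)\in S)-\PP(N\in S)\le\PP(N\notin I)+\int_I|\varphi(\Phi)\Phi'-\varphi|\le CT^{-1/2}.
\]
Applying this also to the complement of $S$ proves \eqref{fTV}.

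For \eqref{fW} we argue as in \cite{EC}. Taylor's formula gives $|U_n-F_n|\le CT^{-1/2}|f''(\zeta_n)|F_n^2$. In the notation of Lemma \ref{lem-norm}, $\E\Qb_1^{\,4}=12a_2^2+48a_4\le60a_2^2$, so $\E F_n^4\le C$ by Lemma \ref{lem-traces}. Now use $d_W(U_n,N)\le\E|U_n-F_n|+d_W(F_n,N)$, the Cauchy--Schwarz inequality and Theorem \ref{main}.
\end{proof}

\begin{remark}
Estimate \eqref{fW} is \cite[Theorem 3.10]{EC}. Estimate \eqref{fTV} extends \cite[Theorem 3.9]{EC} to total variation, without the sign conditions imposed there on the first three derivatives of $f^{-1}$.
\end{remark}

\section{Applications to fractional Ornstein--Uhlenbeck processes}\label{sec-appl}

We check $(\mathcal A')$ for the two models of \cite[Section 4]{EC}. Below, $B^H$ is a two-sided fractional Brownian motion with Hurst index $H$.

\subsection{The process of the first kind}

Let $dX_t=-\theta X_t\,dt+dB^H_t$ with $X_0=0$. Then $X_t=Z_t-e^{-\theta t}Z_0$, where $Z_t=\theta\int_0^\infty e^{-\theta s}(B^H_t-B^H_{t-s})\,ds$ is the stationary solution \cite{CKM}. We have $\rho(0)=H\Gamma(2H)\theta^{-2H}$, so $\theta=f(\rho(0))$ for $f(x)=(H\Gamma(2H)/x)^{1/(2H)}$.

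\begin{corollary}
For this $f$ and $0<H<\frac34$,
\[
d_{TV}(U_n,N)\le C\bigl(\Delta_n+T_n^{-\min(1/2,\,3-4H)}\bigr).
\]
\end{corollary}

\begin{proof}
Let $k(t)=|t|^{2H}$, and let $\eta,\eta'$ be independent exponential variables of rate $\theta$. The difference $L=\eta-\eta'$ has density $\frac\theta2e^{-\theta|x|}$, which is the average of the densities of $\eta$ and $-\eta'$. The covariance of $B^H$ therefore gives
\[
2\rho(t)=\E\bigl[k(t+\eta)+k(t-\eta')-k(t)-k(t+L)\bigr]=\E k(t+L)-k(t).
\]
Since $k'$ is locally integrable, $\rho$ is locally absolutely continuous and $2\rho'(t)=\E k'(t+L)-k'(t)$. As $t\to\infty$, the event $|L|>t/2$ contributes an exponentially small amount to both differences. On its complement we expand to second order, and the linear term vanishes by symmetry. This gives $\rho(t)=O(t^{2H-2})$ and $\rho'(t)=O(t^{2H-3})$. So $(\mathcal A')$ holds with $\gamma=2-2H$, and \eqref{fTV} applies.
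\end{proof}

For $H<\frac12$ the derivative $\rho'$ is unbounded near $0$. This is why we assumed only that $\rho\rho'$ is integrable.

\subsection{The process of the second kind}

Let $\frac12<H<1$ and $dX_t=-\theta X_t\,dt+e^{-t}\,dB^H_{a(t)}$, with $X_0=0$ and $a(t)=He^{t/H}$; see \cite{KS}. A change of variables in the kernel $H(2H-1)|s-t|^{2H-2}$ of $dB^H$ shows that the driving noise is stationary, with covariance kernel
\[
r(x)=(2H-1)H^{2H-1}\,\bigl|2\sinh\bigl(x/(2H)\bigr)\bigr|^{2H-2}.
\]
Again $X_t=Z_t-e^{-\theta t}Z_0$, and the stationary solution $Z$ has covariance
\begin{equation}\label{second}
\rho(t)=\frac1{2\theta}\int_\R e^{-\theta|t-x|}\,r(x)\,dx .
\end{equation}
The map $\theta\mapsto\rho(0)=\theta^{-1}\int_0^\infty e^{-\theta x}r(x)\,dx$ is a smooth bijection of $(0,\infty)$ with negative derivative. Let $f$ be its inverse.

\begin{corollary}
For this $f$ and $\frac12<H<1$, we have $d_{TV}(U_n,N)\le C(\Delta_n+T_n^{-1/2})$.
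\end{corollary}

\begin{proof}
The kernel $r$ is integrable and decays exponentially. By \eqref{second}, $\rho$ is Lipschitz and decays exponentially. So $(\mathcal A')$ holds with $\gamma=1$, and \eqref{fTV} applies.
\end{proof}

\begin{remark}
The two corollaries contain the Kolmogorov bounds of \cite[Section 4]{EC}. The Wasserstein bounds for these two drift estimators follow from \eqref{fW} once $\|f''(\zeta_n)\|_{L^2}$ is known to be bounded for large $n$. That model-specific fact is derived in \cite{EC} from negative moment estimates in \cite{DEKN}. We do not reprove it, and none of the results above uses it.
\end{remark}

\end{document}
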